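# The Optimal Model Complexity of Best Arm Identification for Decreasing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fixed-budget best arm identification among $K$ arms whose expected losses are linear combinations of $d$ inverse powers of the pull count. Takemori, Umeda and Gopalan (2024) bounded the error probability in terms of a model complexity given by an inverse eigenvalue of a Gram matrix. That quantity is unbounded over the choice of powers, and it is at least $d^{(2-o(1))d}$ for every choice. We determine the optimal model complexity up to a universal constant, by giving an algorithm and a lower bound that applies to all algorithms. We then evaluate its worst case over the powers. For large budgets, this is of order $(\log K)^{2d-1}$ when $d$ is fixed, and is $\exp((4+o(1))\sqrt{d\log K})$ when $K$ is fixed. For fixed $K$ and bounded problem complexity, identification becomes possible at the budget $\exp((1+o(1))(16d^2\log K)^{1/3})$. Finally, when each arm has $s$ terms with unknown powers, the optimal model complexity is the worst-case value for $2s$ known powers.

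## 1 INTRODUCTION

When the arms of a bandit are learning algorithms, their losses fall as they are pulled. A learner who must choose among $K$ such arms with $T$ pulls has to predict which arm would be best after a target number $\widetilde T$ of pulls. Takemori et al. (2024) studied this problem under the loss model

$$
\mathbb E[y_{i,\tau}]=\sum_{m=1}^d\theta_m(i)\,\tau^{-\rho_m},\tag{1}
$$

with known exponents $\boldsymbol\rho=(\rho_m)_m$, unknown coefficients and $\sigma$-subgaussian noise. Put $R=\lceil\log_2K\rceil$. Their main result (Theorem 4.4) bounds the error probability of a variant of Sequential Halving by

$$
4R\exp\left(-\frac{T}{16\sigma^2\gamma_{\boldsymbol\rho}R\,H_2}\right),\qquad
\gamma_{\boldsymbol\rho}=\sup_{\tau\ge d}\frac{d}{\lambda_{\min}(\widetilde\Sigma_\tau)}.\tag{2}
$$

Here $H_2$ is the usual gap complexity, and $(\widetilde\Sigma_\tau)_{mm'}=\tau^{-1}\sum_{j\le\tau}(\tau/j)^{\rho_m+\rho_{m'}}$. Their lower bound involves the largest eigenvalue instead, and covers only algorithms that pull every arm a fixed fraction of $\widetilde T$ times. As they point out, the two model complexities differ by about $d$ times a condition number. This leaves open how much the loss model really costs.

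**Contributions.** We define a computable quantity $\kappa_{\boldsymbol\rho}$ that takes the place of the whole product $\gamma_{\boldsymbol\rho}R$, and prove the following.

- A tuning-free algorithm has error probability at most $eR\exp(-T/(8\sigma^2\kappa_{\boldsymbol\rho}H_2))$ (Theorem 4.3). This is never worse than (2). No algorithm can improve the exponent by more than a universal factor (Theorem 6.1).
- The supremum of $\kappa_{\boldsymbol\rho}$ over $\boldsymbol\rho$ is finite. For $\widetilde T=T$ and large $T$, it equals
$$\Big(1+\frac{\log K}{d}\Big)\sum_{m<d}L_m(-\log K)^2$$
up to universal constants, where $L_m$ is the Laguerre polynomial (Theorem 4.5).
- For fixed $K$ and bounded $H_2$, the worst-case budget needed is $\exp((1+o(1))(16d^2\log K)^{1/3})$ (Corollary 6.3). For gaps of constant size, (2) is vacuous below $d^{(2-o(1))d}$.
- For sparse losses with unknown, arm-dependent exponents, we give upper and lower bounds whose error exponents match up to a universal factor (Theorems 5.2 and 6.2). No compatibility constant appears.

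Proofs are in the appendix.

## 2 RELATED WORK

For stationary arms, Successive Rejects (Audibert et al., 2010) and Sequential Halving (SH; Karnin et al., 2013) have error exponents of order $T/(H_2\log K)$. Carpentier and Locatelli (2016) showed that the logarithm is necessary. We adapt the counting argument of Karnin et al., and the linearly spaced gaps of Carpentier and Locatelli. Other elimination schedules for stationary arms were studied by Shahrampour et al. (2017) and Khair and Komiyama (2026).

For arms that improve with use, Cella et al. (2021) treat a single known exponent, and Mussi et al. (2024) treat monotone concave rewards. Baby et al. (2026) identify the best arm at a target time without a parametric model, from observations that move away from the target. The closest work is Takemori et al. (2024), and we know of no later improvement of their bounds for the model (1).

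Our evaluation of the model complexity draws on approximation theory. Borwein et al. (1994) relate orthogonal Müntz polynomials to Laguerre polynomials. The monotonicity of extremal problems in the exponents goes back to Pinkus and Smith; see Erdélyi (2016, Lemmas 12.8 and 12.9). Our Lemma A.2 is a discrete instance of that principle. We prove it with the Harish-Chandra–Itzykson–Zuber formula, which Khare and Tao (2017) used to estimate generalized Vandermonde determinants.

Zhang (2026) showed that the Laguerre sum appearing above is the exact extrapolation constant for sparse Fourier sums under an exponential weight. That paper also bounds prediction errors by applying an extrapolation inequality to the difference of two sparse sums, as we do in Section 5. In our problem the exponents are real, the observations lie on a finite grid, and the length of each grid is chosen adaptively.

## 3 PRELIMINARIES

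### 3.1 Problem Setting

There are $K\ge2$ arms. The $j$-th pull of arm $i$ returns $y_{i,j}=f_i(j)+\varepsilon_{i,j}$, where the $\varepsilon_{i,j}$ are independent and $\sigma$-subgaussian. We regard the entire array $(y_{i,j})$ as drawn in advance. After at most $T$ pulls, the learner outputs an arm $\widehat i$. The best arm $i^*=\operatorname{argmin}_if_i(\widetilde T)$ is assumed unique.

### 3.2 Assumptions

In the general loss model, every $f_i$ lies in
$$\mathcal F_{\boldsymbol\rho}=\operatorname{span}\{j\mapsto j^{-\rho_m}:m\in[d]\}.$$
As in Takemori et al. (2024), the exponents are distinct elements of $[0,1/2)$. Suprema and infima over $\boldsymbol\rho$ range over such vectors. We assume $T\ge dK$ and $\widetilde T\ge d$.

The upper bounds need neither bounded nor monotone losses. We call an instance *regular* if all its curves are non-increasing on $[T]$ with values in $[0,1]$. Each lower bound states when its instances are regular.

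### 3.3 Problem Complexity

Sort the arms by $f_i(\widetilde T)$ and let $\Delta_i=f_i(\widetilde T)-f_1(\widetilde T)$. We put
$$H=\sum_{i\ge2}\Delta_i^{-2},\qquad H_2=\max_{i\ge2}i\Delta_i^{-2},\qquad \overline H=\max(H,H_2).$$

### 3.4 Notation

We write $[n]=\{1,\dots,n\}$, $\bar k=\max(k,2)$ and $\|f\|_\tau^2=\sum_{j\le\tau}f(j)^2$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The space $\mathcal P_d$ consists of the functions $j\mapsto p(\log j)$ with $\deg p<d$. Finally,
$$L_m(x)=\sum_{l=0}^m\binom ml\frac{(-x)^l}{l!},\qquad \Lambda_d(x)=\sum_{m=0}^{d-1}L_m(-x)^2 .$$

## 4 GENERAL LOSS MODEL

### 4.1 Estimators and the Model Complexity

The information that $\tau$ pulls carry about the target loss is measured by the Christoffel function

$$
I_{\boldsymbol\rho}(\tau)=\min\{\|h\|_\tau^2:\ h\in\mathcal F_{\boldsymbol\rho},\ h(\widetilde T)=1\}.\tag{3}
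$$

It is non-decreasing in $\tau$. It is positive for $\tau\ge d$, since a nonzero element of $\mathcal F_{\boldsymbol\rho}$ has at most $d-1$ positive zeros. Let $h_\tau$ be a minimizer. When $I_{\boldsymbol\rho}(\tau)>0$, define

$$
\widehat y_i^{(\tau)}=\frac1{I_{\boldsymbol\rho}(\tau)}\sum_{j\le\tau}h_\tau(j)\,y_{i,j}.\tag{4}
$$

For $\tau\ge d$, this is the ordinary least squares prediction at $\widetilde T$. The next proposition restates a standard property of least squares.

**Proposition 4.1.** *The error $\widehat y_i^{(\tau)}-f_i(\widetilde T)$ is $\sigma/\sqrt{I_{\boldsymbol\rho}(\tau)}$-subgaussian.*

Thus $\tau$ pulls are worth $I_{\boldsymbol\rho}(\tau)$ stationary samples. This function can be far from linear, so we fit the sampling schedule to it.

**Definition 4.2 (The model complexity).** Let
$$
E_{\boldsymbol\rho}=\max\Big\{\min_{k\in[K]}\bar k\,I_{\boldsymbol\rho}(n_k):\ n_k\in\mathbb Z_{\ge0},\ \sum_{k=1}^Kn_k\le T\Big\},\qquad
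\kappa_{\boldsymbol\rho}=\frac{T}{E_{\boldsymbol\rho}}.
$$
The *schedule* is given by $n_k=\min\{n:\bar kI_{\boldsymbol\rho}(n)\ge E_{\boldsymbol\rho}\}$. Replacing $\mathcal F_{\boldsymbol\rho}$ by $\mathcal P_d$ defines $I_d^*$, $E_d^*$, $\kappa_d^*$ and the corresponding schedule.

The schedule satisfies $n_1=n_2\ge\dots\ge n_K$ and $\sum_kn_k\le T$. It depends only on $\boldsymbol\rho,K,T,\widetilde T$, and can be found by searching for $E_{\boldsymbol\rho}$ among the numbers $\bar kI_{\boldsymbol\rho}(n)$.

### 4.2 Proposed Method and Upper Bounds

**Algorithm 1** SH with the model-based schedule

- **Input:** $T,\widetilde T,K,\boldsymbol\rho$. Compute the schedule and set $A\leftarrow[K]$.
- **While** $k:=|A|\ge2$:
  - Pull each arm of $A$ until its total pull count is $n_k$.
  - Keep in $A$ the $\lceil k/2\rceil$ arms with the smallest $\widehat y_i^{(n_k)}$.
- Output the remaining arm.

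**Theorem 4.3.** *Algorithm 1 makes at most $T$ pulls, and on every instance*
$$
P(\widehat i\ne i^*)\le eR\exp\left(-\frac{T}{8\sigma^2\kappa_{\boldsymbol\rho}H_2}\right).
$$

The next proposition compares this with (2).

**Proposition 4.4.**

*(i) If $\lfloor T/(KR)\rfloor\ge d$ and $\widetilde T\ge\lfloor T/(2R)\rfloor$, then $\kappa_{\boldsymbol\rho}\le2\gamma_{\boldsymbol\rho}R$.*

*(ii) We have $\sup_{\boldsymbol\rho}\gamma_{\boldsymbol\rho}=\infty$ for $d\ge2$, and $\inf_{\boldsymbol\rho}\gamma_{\boldsymbol\rho}\ge d^{(2-o(1))d}$ as $d\to\infty$.*

*(iii) If $\rho_{\min}>0$ and $\widetilde T\ge T\ge2dK$, then $\kappa_{\boldsymbol\rho}$ is bounded by a function of $\boldsymbol\rho$ alone.*

The conditions in (i) follow from those under which (2) is stated, so Theorem 4.3 is always at least as strong. By (iii), the factor $\log K$ in the exponent disappears when the model has no constant term.

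### 4.3 The Worst-Case Model Complexity

**Theorem 4.5.** *Let $\widetilde T\ge T$ and $t=\log(K\widetilde T/T)$.*

*(i) We have $\sup_{\boldsymbol\rho}\kappa_{\boldsymbol\rho}=\kappa_d^*<\infty$.*

*(ii) If $T\ge2e^{7d}K(1+\log K)$, then*
$$\kappa_d^*\asymp\min\{\log K,\ 1+t/d\}\,\Lambda_d(t).$$

*(iii) Let $\tau_0=\lfloor T/(KR)\rfloor$. For every $b$ with $1\le b\le\log(\tau_0/(32d^2))$,*
$$\kappa_d^*\le256\,d^2R\exp\Big((4d+b)\sqrt{\log(\widetilde T/\tau_0)/b}\Big).$$

*(iv) Fix $K$ and $\widetilde T/T$, and let $d\to\infty$ with $\log T/\log d\to\infty$. With $b=\min(\log T,4d)$,*
$$\log\kappa_d^*=(1+o(1))\,(4d+b)\sqrt{t/b}.$$

Take $\widetilde T=T$. Since $\Lambda_d$ has degree $2d-2$, part (ii) gives the order $(\log K)^{2d-1}$ for fixed $d$. Part (iv) gives $\exp((4+o(1))\sqrt{d\log K})$ for fixed $K$ and $T\ge e^{4d}$. In particular, the cost stays bounded when exponents collide, although the coefficients then become unidentifiable.

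## 5 SPARSE LOSS MODEL

### 5.1 Sparsity of the Model and Estimator

Let $\mathcal M_s$ be the set of functions $\sum_{m=1}^s\theta_mj^{-\rho_m}$ with $\theta_m\in\mathbb R$ and $\rho_m\in[0,1/2)$. In this section the learner knows only that every $f_i$ lies in $\mathcal M_s$. This includes the sparse model of Takemori et al. (2024) with support size $s$, for any dictionary of exponents. We assume $\widetilde T\ge T\ge2sK$.

After $\tau$ pulls, we use the window $J=\{j\in[\tau]:j>\tau e^{-14s}\}$. Let $\widehat f$ minimize $\sum_{j\in J}(y_{i,j}-f(j))^2$ over the closure of $\mathcal M_s$ in $\mathbb R^{J\cup\{\widetilde T\}}$, and put $\widetilde y_i^{(\tau)}=\widehat f(\widetilde T)$.

### 5.2 Concentration Inequality

**Proposition 5.1.** *For $2s\le\tau\le\widetilde T$, a minimizer $\widehat f$ exists, and for all $z>0$,*
$$P\big(|\widetilde y_i^{(\tau)}-f_i(\widetilde T)|\ge z\big)\le2(4s)^{2s}\exp\big(-cz^2I_{2s}^*(\tau)/\sigma^2\big).$$

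### 5.3 Upper Bounds

**Algorithm 2** is Algorithm 1 with the schedule of $\mathcal P_{2s}$ and the estimators $\widetilde y_i^{(\tau)}$.

**Theorem 5.2.** *If all $f_i\in\mathcal M_s$, then Algorithm 2 makes at most $T$ pulls and*
$$
P(\widehat i\ne i^*)\le4e(4s)^{2s}R\exp\left(-\frac{cT}{\sigma^2\kappa_{2s}^*H_2}\right).
$$

The LASSO bound of Takemori et al. (2024, Theorem 5.6) depends on a compatibility constant, which can be arbitrarily small, and its regularizer is tuned using $H_2$. Theorem 5.2 has neither dependence. We do not claim that it is stronger for every individual dictionary.

## 6 LOWER BOUNDS

In this section the noise is $\mathcal N(0,\sigma^2)$. Algorithms may be adaptive and randomized, with no restriction on their pull counts.

### 6.1 General Loss Model

**Theorem 6.1.** *Let $0<a\le T/(\sigma^2\kappa_{\boldsymbol\rho})$. For every algorithm there is an instance with curves in $\mathcal F_{\boldsymbol\rho}$ such that $\overline H\le a$ and*
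$$
P(\widehat i\ne i^*)\ge\exp\left(-\frac{18\,T}{\sigma^2\kappa_{\boldsymbol\rho}\overline H}\right).
$$
*There is a threshold $a_0=a_0(\boldsymbol\rho,K,T,\widetilde T)$ such that, if $a\ge a_0$, the instance can be taken regular with nonnegative coefficients. For fixed $\boldsymbol\rho,K$ and $\widetilde T=T\to\infty$, we have $a_0=O(T^{2\rho_{\max}})$ and $\kappa_{\boldsymbol\rho}=O(1)$.*

As in the $\log K$ lower bound of Carpentier and Locatelli (2016), the exponent contains the complexity of the instance itself, rather than $a$. This is the form needed to match Theorem 4.3. Indeed, suppose that an algorithm has error at most $A\exp(-T/(\sigma^2GH_2))$ on all instances, for some $A$ and $G$. Letting $a\to0$ gives $G\ge\kappa_{\boldsymbol\rho}/18$, while Algorithm 1 attains $G=8\kappa_{\boldsymbol\rho}$.

The range of $a$ that yields regular instances is nonempty when $\sigma$ is small. It is also nonempty for every $\sigma$ when $\widetilde T=T$ is large, because $2\rho_{\max}<1$.

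### 6.2 Sparse Loss Model

**Theorem 6.2.** *Let $\widetilde T\ge T\ge2sK$ and $0<a\le T/(\sigma^2\kappa_{2s}^*)$. For every algorithm there is an instance with curves in $\mathcal M_s$ and positive coefficients such that $\overline H\le a$ and*
$$
P(\widehat i\ne i^*)\ge\exp\left(-\frac{36\,T}{\sigma^2\kappa_{2s}^*\overline H}\right).
$$
*The instance is regular if $a$ exceeds a threshold depending only on $s,K,T,\widetilde T$.*

### 6.3 The Critical Budget

**Corollary 6.3.** *Fix $K$, $\sigma$ and $a\ge2^{11}K^2$. Let $\widetilde T=T$ and $d\to\infty$ with*
$$\frac{\log T}{(16d^2\log K)^{1/3}}\to\chi\in(0,\infty).$$

*(i) If $\chi>1$, the error probability of Algorithm 1 tends to zero, uniformly over $\boldsymbol\rho$ and over instances with $H_2\le a$.*

*(ii) If $\chi<1$, then for all large $d$ there is a $\boldsymbol\rho$ such that every algorithm has error probability at least $(K+2)^{-2}$ on some regular instance with $H_2\le a$.*

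## 7 CONCLUSION

The model complexity of decreasing bandits is determined, up to universal constants, by an allocation problem for the Christoffel function (3). Polynomials in the logarithm of the pull count form the worst case, and not knowing the exponents doubles the relevant dimension. We have not found the best universal constants. The estimator of Section 5 solves a non-convex problem, and an efficient estimator with the same guarantee remains to be found.

# Appendix

## A PROOFS

We use the following classical facts.

**(F1)** (Szegő, 1975.) The $L_m$ are orthonormal for $e^{-x}dx$ on $[0,\infty)$ and have only positive zeros. They satisfy $L_m(0)=1$, $|L_m(x)|\le e^{x/2}$ for $x\ge0$, and
$$xL_m''+(1-x)L_m'+mL_m=0,\qquad L_m'=-\sum_{l<m}L_l,\qquad L_m(2x)=\sum_{l\le m}\binom ml2^l(-1)^{m-l}L_l(x).$$

**(F2)** (Markov's polynomial inequality; Borwein and Erdélyi, 1995.) On an interval of length $\lambda$, a polynomial of degree at most $n$ satisfies $\max|p'|\le(2n^2/\lambda)\max|p|$.

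**(F3)** (Harish-Chandra, 1957; Itzykson and Zuber, 1980.) Let $V(y)=\prod_{l<l'}(y_{l'}-y_l)$. For $\boldsymbol\rho,y\in\mathbb R^d$,
$$\det(e^{\rho_my_l})_{m,l}=\frac{V(\boldsymbol\rho)V(y)}{\prod_{l<d}l!}\,\Phi(\boldsymbol\rho,y),\qquad \Phi(\boldsymbol\rho,y)=\mathbb E\exp\Big(\sum_{m,l}\rho_my_l|U_{ml}|^2\Big),$$
where $U$ is a Haar-distributed $d\times d$ unitary matrix.

**(F4)** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6.) Let $\mathcal B$ be a subset of the Euclidean unit ball containing $0$, with covering numbers $N(r)$. Let $\varepsilon$ have independent $\sigma$-subgaussian coordinates. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{g\in\mathcal B}\langle\varepsilon,g\rangle\le C\sigma\Big(\int_0^1\sqrt{\log N(r)}\,dr+u\Big).$$

### A.1 GENERAL LOSS MODEL

*Proof of Proposition 4.1.* By optimality in (3), $\sum_{j\le\tau}h_\tau(j)g(j)=0$ whenever $g\in\mathcal F_{\boldsymbol\rho}$ and $g(\widetilde T)=0$. Taking $g=f_i-f_i(\widetilde T)h_\tau$ shows that the error equals $\sum_jh_\tau(j)\varepsilon_{i,j}/I_{\boldsymbol\rho}(\tau)$. The squared coefficients sum to $1/I_{\boldsymbol\rho}(\tau)$. ∎

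The active set depends on samples that are reused in later phases. We avoid conditioning on it by counting over all $K$ arms, using the array drawn in advance.

**Lemma A.1.** *Sort the arms by target loss, and run Algorithm 1 with any estimators. Suppose that $B\ge1$, $\ell>0$ and*
$$P\big(\widehat y_i^{(n_k)}\le\widehat y_1^{(n_k)}\big)\le Be^{-\ell i/(4k)}\qquad(2\le i,k\le K).$$
*Then the algorithm makes at most $T$ pulls and errs with probability at most $eBRe^{-\ell/8}$.*

*Proof.* The arms removed in the phase with $k$ active arms receive $n_k$ pulls each. Their total is at most $\sum_{\lceil k/2\rceil<l\le k}n_l$. The winner receives $n_2=n_1$ pulls. So the number of pulls is at most $\sum_ln_l\le T$.

The error bound is trivial for $\ell<8$, so let $\ell\ge8$. Fix a phase with $k$ active arms, and put
$$m=\lceil k/2\rceil,\qquad \lambda=\ell/(4k),\qquad u=\lceil1/\lambda\rceil\le m.$$
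If arm 1 is removed in this phase, at least $m$ other arms have estimates no larger than its estimate. At least $u$ of them have index at least $m-u+2$. By Markov's inequality, this has probability at most
$$
\frac Bu\sum_{i\ge m-u+2}e^{-\lambda i}=\frac{Be^{-\lambda m}e^{\lambda(u-1)}}{u(e^\lambda-1)}\le eBe^{-\ell/8}.
$$
Here we used $\lambda(u-1)\le1\le\lambda u$ and $\lambda m\ge\ell/8$. There are $R$ phases. ∎

*Proof of Theorem 4.3.* We have $I_{\boldsymbol\rho}(n_k)\ge E_{\boldsymbol\rho}/k$ for $k\ge2$, and $\Delta_i^2\ge i/H_2$. Proposition 4.1 and independence between arms give
$$P\big(\widehat y_i^{(n_k)}\le\widehat y_1^{(n_k)}\big)\le\exp\Big(-\frac{\Delta_i^2I_{\boldsymbol\rho}(n_k)}{4\sigma^2}\Big).$$
Apply Lemma A.1 with $B=1$ and $\ell=E_{\boldsymbol\rho}/(\sigma^2H_2)$. ∎

*Proof of Proposition 4.4.* Let $d\le\tau\le\widetilde T$ and $h=\sum_m\theta_mj^{-\rho_m}$. The definition of $\gamma_{\boldsymbol\rho}$ and Cauchy–Schwarz give

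$$
\|h\|_\tau^2\ge\frac{d\tau}{\gamma_{\boldsymbol\rho}}\sum_m\theta_m^2\tau^{-2\rho_m}\ge\frac{\tau}{\gamma_{\boldsymbol\rho}}\Big(\frac{\widetilde T}\tau\Big)^{2\rho_{\min}}h(\widetilde T)^2.\tag{5}
$$

(i) Grouping the terms into dyadic blocks shows that $\sum_k1/\bar k\le R$. Hence $n_k=\lfloor T/(R\bar k)\rfloor$ is feasible in Definition 4.2. It satisfies $d\le n_k\le\widetilde T$ and $\bar kn_k\ge T/(2R)$. By (5), $E_{\boldsymbol\rho}\ge T/(2R\gamma_{\boldsymbol\rho})$.

(ii) Write $\widetilde\Sigma_d=X^\top X/d$, where $X_{jm}=e^{\rho_m\log(d/j)}$. When two exponents merge, so do two columns of $X$. This proves the first claim.

Now replace the exponential by its Taylor polynomial of degree $d-2$. The resulting matrix has rank at most $d-1$. Each entry changes by at most $\sqrt d\,\xi$, where $\xi=(\frac12\log d)^{d-1}/(d-1)!$. So the smallest singular value of $X$ is at most $d^{3/2}\xi$, and $\gamma_{\boldsymbol\rho}\ge1/(d\xi^2)=d^{(2-o(1))d}$.

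(iii) Let $q=1/(1-2\rho_{\min})>1$ and $S=2\sum_{k\ge1}\bar k^{-q}$. The allocation $n_k=d+\lfloor T\bar k^{-q}/S\rfloor$ is feasible. By (5),
$$\bar kI_{\boldsymbol\rho}(n_k)\ge\bar k\,n_k^{1/q}\,T^{1-1/q}/\gamma_{\boldsymbol\rho}\ge T/(S^{1/q}\gamma_{\boldsymbol\rho}).\qquad∎$$

### A.2 LEMMAS FOR THE CHRISTOFFEL FUNCTION

**Lemma A.2.** *Let $X\subset[0,\infty)$ be finite, with at least $d-1$ positive points. Consider minimizing $\sum_{x\in X}g(x)^2$ subject to $g(0)=1$, either over $\operatorname{span}\{e^{\rho_mx}\}_{m\in[d]}$ or over polynomials of degree less than $d$. In both cases every minimizer has $d-1$ distinct positive zeros. The first minimum is at least the second.*

*Proof.* In either space, Rolle's theorem shows that a nonzero combination of the first $n$ basis functions has at most $n-1$ real zeros, counted with multiplicity.

Let $g$ be a minimizer with $r$ sign changes on $(0,\infty)$. If $r=d-1$, the first claim holds. Otherwise, choose a nonzero combination $q$ of the first $r+2$ basis functions that vanishes at $0$ and at these $r$ points. These are all the zeros of $q$, and they are simple. Thus $gq$ does not change sign on $[0,\infty)$. Optimality gives $\sum_Xgq=0$, so $gq$ vanishes on $X$. Every positive zero of $q$ is a zero of $g$, and hence $g$ vanishes at all positive points of $X$. This proves the first claim.

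Now let $g$ be an exponential minimizer, with positive zeros $z=(z_1,\dots,z_{d-1})$. The determinant in (F3) with $y=(z,x)$, as a function of $x$, belongs to the same space and has the same zeros. It is nonzero at $x=0$. The bound on the number of zeros therefore gives
$$
g(x)=p(x)\,\frac{\Phi(\boldsymbol\rho,(z,x))}{\Phi(\boldsymbol\rho,(z,0))},\qquad p(x)=\prod_{l<d}\Big(1-\frac x{z_l}\Big).
$$
For $x\ge0$ the ratio is at least one, since all $\rho_m\ge0$. Thus $|p|\le|g|$ on $X$, and $p(0)=1$. ∎

The next two lemmas estimate

$$
I_d^*(\tau)=\min\Big\{\sum_{j\le\tau}p\big(\log(\tau/j)\big)^2:\ \deg p<d,\ p(-t_\tau)=1\Big\},\qquad t_\tau=\log(\widetilde T/\tau).\tag{6}
$$

Write $\|p\|_*^2=\int_0^\infty p(x)^2e^{-x}dx$.

**Lemma A.3.** *Let $\tau\ge e^{7d}$, and let $J$ be either $[\tau]$ or $\{j\in[\tau]:j>\tau e^{-7d}\}$. If $\deg p<d$, then*
$$\tfrac12\|p\|_*^2\le\frac1\tau\sum_{j\in J}p\big(\log(\tau/j)\big)^2\le\tfrac32\|p\|_*^2.$$
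*Consequently, $\frac12\le I_d^*(\tau)\Lambda_d(t_\tau)/\tau\le\frac32$.*

*Proof.* Normalize $\|p\|_*=1$. By (F1) and Cauchy–Schwarz, $p(0)^2\le d$ and $\|p'\|_*\le d$. Also $\|L_m(2\,\cdot)\|_*\le3^m$, so every $q$ of degree less than $d$ satisfies
$$\int_0^\infty q^2e^{-x/2}dx=2\|q(2\,\cdot)\|_*^2\le\frac{9^d}4\|q\|_*^2 .$$
Applying this to $p$ and $p'$ gives $\int_0^\infty|(p^2)'|e^{-x/2}dx\le d\,9^d/2$.

Let $\mu=\tau^{-1}\sum_{j\in J}\delta_{\log(\tau/j)}$ and $\eta=2e^{-7d}$. Counting integers shows that, for $x\ge0$,
$$0\le e^{-x}-\mu([x,\infty))\le\min(e^{-x},\eta)\le\sqrt\eta\,e^{-x/2}.$$
Integrate the identity $p(x)^2=p(0)^2+\int_0^x(p^2)'$ against $\mu$ and against $e^{-x}dx$. This yields
$$\Big|\int p^2d\mu-1\Big|\le\eta d+\sqrt\eta\,d\,9^d/2<\tfrac12 .$$
Finally, orthonormality gives $\min\{\|p\|_*^2:\deg p<d,\ p(-x)=1\}=1/\Lambda_d(x)$. ∎

**Lemma A.4.** *If $\tau\le\widetilde T$ and $1\le b\le\log(\tau/(32d^2))$, then*
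$$\tau/I_d^*(\tau)\le128d^2\exp\big((4d+b)\sqrt{t_\tau/b}\big).$$

*Proof.* Let $\deg p<d$, and let $M=\max_{[0,b]}|p(x)|e^{-x/2}$ be attained at $x^*$.

We first bound $p(-t_\tau)$ by $M$. Put $x(z)=\frac b4(2-z-z^{-1})$. The function $z^dp(x(z))e^{-b(1-z)/4}$ is entire. On $|z|=1$ we have $x(z)\in[0,b]$, and the modulus of the function is $|p(x)|e^{-x/2}\le M$. Choose $\eta\ge0$ with $\cosh\eta=1+2t_\tau/b$. Then $x(e^{-\eta})=-t_\tau$ and $\eta\le2\sqrt{t_\tau/b}$. The maximum principle gives
$$p(-t_\tau)^2\le M^2e^{2(d+b/4)\eta}\le M^2\exp\big((4d+b)\sqrt{t_\tau/b}\big).$$

Next we bound $M$ by the sum in (6). On an interval of length one in $[0,b]$ containing $x^*$, we have $|p|\le\sqrt e\,|p(x^*)|$. By (F2), $|p'|\le4d^2|p(x^*)|$ there. So $|p|\ge|p(x^*)|/2$ on a subinterval of length $1/(8d^2)$ with endpoint $x^*$.

The image of this subinterval under $x\mapsto\tau e^{-x}$ lies in $[1,\tau]$ and has length at least $\tau e^{-x^*}/(16d^2)\ge2$. It therefore contains at least $\tau e^{-x^*}/(32d^2)$ integers. Hence $\sum_{j\le\tau}p(\log(\tau/j))^2\ge\tau M^2/(128d^2)$. Combine the two bounds. ∎

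**Lemma A.5.** *The function $\psi=\Lambda_d'/\Lambda_d$ satisfies, for $x>0$,*
$$\frac{d-1}{1+x+\sqrt{dx}}\le\psi(x)\le2\min\Big\{d,\ \frac dx,\ \sqrt{\frac dx}\Big\}.$$

*Proof.* Let $r_m$ be the logarithmic derivative of $L_m(-x)$. Then $r_m=\sum_l(x+z_l)^{-1}$, where the $z_l>0$ are the zeros of $L_m$. Thus $r_m\le r_m(0)=m$ and $-r_m\le xr_m'\le0$. The differential equation in (F1) reads $xr_m'+xr_m^2+(1+x)r_m=m$, so
$$xr_m^2+xr_m\le m\le r_m(xr_m+1+x).$$
The left inequality gives $r_m\le\min(m/x,\sqrt{m/x})$. The right one then gives $r_m\ge m/(1+x+\sqrt{dx})$ for $m<d$.

Now $\psi$ is the average of $2r_m$ over $m<d$, with weights $L_m(-x)^2$. These weights increase with $m$, so the weighted average of $m$ is at least $(d-1)/2$. ∎

### A.3 THE WORST-CASE MODEL COMPLEXITY

*Proof of Theorem 4.5 (i).* For $d\le\tau\le T$, Lemma A.2 in the variable $x=\log(\widetilde T/j)$ gives $I_{\boldsymbol\rho}(\tau)\ge I_d^*(\tau)$. For $\tau<d$ we have $I_d^*(\tau)=0$. Hence $\kappa_{\boldsymbol\rho}\le\kappa_d^*$, which is finite because $T\ge dK$.

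Conversely, for $h(j)=p(\log(\widetilde T/j))\in\mathcal P_d$ and $0<\eta<1/(2d)$, define

$$
h^\eta(j)=p\left(\frac{(\widetilde T/j)^\eta-1}{\eta}\right).\tag{7}
$$

The map $h\mapsto h^\eta$ is linear and preserves the value at $\widetilde T$. Its image lies in $\mathcal F_{\boldsymbol\rho}$ for $\boldsymbol\rho=(0,\eta,\dots,(d-1)\eta)$, and $h^\eta\to h$ pointwise as $\eta\to0$. For these exponents, $I_{\boldsymbol\rho}(\tau)\to I_d^*(\tau)$ for each $\tau\le T$, and so $\kappa_{\boldsymbol\rho}\to\kappa_d^*$. ∎

*Proof of Theorem 4.5 (ii).* Write $\Lambda=\Lambda_d$ and $w=\min\{\log K,1+t/d\}$, and note that $t\ge\log K\ge\log2$. Lemma A.3 and the bound $0\le\psi\le2d$ give, for real $\nu$,

$$
I_d^*(\lfloor\nu\rfloor)\asymp\frac{\nu}{\Lambda(\log(\widetilde T/\nu))}\qquad(2e^{7d}\le\nu\le\widetilde T).\tag{8}
$$

*Upper bound on $\kappa_d^*$.* Let $\alpha=(d-1)/(1+2t+\sqrt{2dt})$, so that $\psi\ge\alpha$ on $(0,2t]$. Put
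$$\beta=\frac1{1+\alpha},\qquad Z=\frac1K\sum_{k=1}^K\Big(\frac K{\bar k}\Big)^\beta,\qquad \nu_k=\frac T{KZ}\Big(\frac K{\bar k}\Big)^\beta .$$
Then $\sum_k\nu_k=T$. Comparison with the harmonic sum and with $\int_0^1y^{-\beta}dy$ gives
$$1\le Z\le\min\{1+\log K,\ 1+1/\alpha\}.$$
In particular, $\log Z\le t$, and every $\nu_k$ is in the range of (8).

We have $\log(\widetilde T/\nu_k)=t+\log Z-\beta\log(K/\bar k)\ge0$. Therefore
$$\Lambda(\log(\widetilde T/\nu_k))\le(\bar k/K)^{\alpha\beta}\Lambda(t+\log Z).$$
Since $\beta+\alpha\beta=1$, the allocation $\lfloor\nu_k\rfloor$ yields
$$\kappa_d^*\le CZ\,\Lambda(t+\log Z).$$

If $d=1$, then $\Lambda=1$ and $w=\log K$, so the bound follows. If $d\ge2$, then $1+1/\alpha\le C(1+t/d)$, and hence $Z\le Cw$. Lemma A.5 also gives $\psi\le C\alpha$ on $[t,\infty)$. As $\log Z\le1/\alpha$, we obtain $\Lambda(t+\log Z)\le C\Lambda(t)$.

*Lower bound on $\kappa_d^*$.* Let $(n_k)$ be the schedule. Since $n_K\le T/K$, (8) gives $E_d^*\le CT/\Lambda(t)$. This suffices if $w\le8$.

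Suppose that $w>8$. Then $t\ge d$ and $w\le2t/d$. The integers $k\in[Ke^{-w/2},K]$ are all at least $2$, and their reciprocals sum to at least $w/2-\log2\ge w/4$. So one of them satisfies $n_k\le\nu:=4T/(wk)$.

This $\nu$ is in the range of (8), and $\log(\widetilde T/\nu)\ge t-w/2\ge t/2$. On $[t/2,t]$ we have $\psi\le4d/t$, so
$$\Lambda(t-w/2)\ge e^{-2dw/t}\Lambda(t)\ge e^{-4}\Lambda(t).$$
Thus $E_d^*\le kI_d^*(\lfloor\nu\rfloor)\le CT/(w\Lambda(t))$. ∎

*Proof of Theorem 4.5 (iii).* Use the allocation $n_k=\lfloor T/(R\bar k)\rfloor\ge\tau_0$. It satisfies $\bar kn_k\ge T/(2R)$, and Lemma A.4 applies to each $n_k$. ∎

*Proof of Theorem 4.5 (iv).* Let $\tau=\lfloor T/K\rfloor$, so that $t_\tau\to t$. The uniform allocation is feasible, and every feasible allocation has an entry at most $\tau$. Hence
$$2I_d^*(\tau)\le E_d^*\le KI_d^*(\tau),$$
and it suffices to estimate $\log(\tau/I_d^*(\tau))$. Since $(4d+b)\sqrt{t/b}\ge4\sqrt{dt}$, factors polynomial in $d$ are negligible.

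For the upper bound, apply Lemma A.4 with the parameter $\min\{4d,\log(\tau/(32d^2))\}=(1+o(1))b$.

For the lower bound, let $Q_n$ be the Chebyshev polynomial of the first kind, and set

$$
m=\min\Big\{d-1,\Big\lfloor\frac{\log\tau}4\Big\rfloor\Big\},\qquad p(x)=L_m(x)\,Q_{d-1-m}\Big(1-\frac{2x}{\log\tau}\Big).\tag{9}
$$

On $[0,\log\tau]$ we have $|p(x)|\le e^{x/2}$. It follows that

$$
\sum_{j\le\tau}p\big(\log(\tau/j)\big)^2\le(1+7d)\tau.\tag{10}
$$

Indeed, for $\tau<e^{7d}$ the sum is at most $\sum_{j\le\tau}\tau/j$. For $\tau\ge e^{7d}$ we have $p=L_{d-1}$, and Lemma A.3 applies.

We have $m=(1+o(1))b/4\to\infty$. Keep only the term $l=\lfloor\sqrt{mt_\tau}\rfloor$ of $L_m(-t_\tau)$. Stirling's formula gives
$$2\log L_m(-t_\tau)\ge(4-o(1))\sqrt{mt}=(2b-o(d))\sqrt{t/b}.$$
For the second factor in (9), use $Q_n(\cosh\eta)\ge e^{n\eta}/2$ with $\cosh\eta=1+2t_\tau/\log\tau$. If $m<d-1$, then $\log\tau=(1+o(1))b$ and $\eta=(2+o(1))\sqrt{t/b}$. So twice the logarithm of this factor is at least $(4d-b-o(d))\sqrt{t/b}$. The same bound holds if $m=d-1$, because the factor is then $1$ and $b=4d-O(1)$. Altogether,

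$$
2\log p(-t_\tau)\ge(1-o(1))(4d+b)\sqrt{t/b}.\tag{11}
$$

Inserting $p/p(-t_\tau)$ in (6) and using (10) completes the proof. ∎

### A.4 SPARSE MODEL

*Proof of Proposition 5.1.* Put $D=2s$, and let $\|\cdot\|_J$ be the Euclidean norm on $\mathbb R^J$. The window has at least $D$ points, and it equals $[\tau]$ when $\tau<e^{7D}$. Lemmas A.2 and A.3 therefore give

$$
\|g\|_J^2\ge\tfrac13I_D^*(\tau)\,g(\widetilde T)^2\qquad(g\in\mathcal M_D).\tag{12}
$$

This inequality passes to the closure. It shows that the sublevel sets of the least squares problem are compact, so $\widehat f$ exists.

Let $\mathcal B=\{g|_J:g\in\mathcal M_D,\ \|g\|_J\le1\}$ and $W=\sup_{g\in\mathcal B}\sum_{j\in J}\varepsilon_{i,j}g(j)$. The difference $g=\widehat f-f_i$ lies in the closure of $\mathcal M_D$. Optimality of $\widehat f$ gives
$$\|g\|_J^2\le2\sum_{j\in J}\varepsilon_{i,j}g(j)\le2W\|g\|_J.$$
By (12), we obtain

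$$
g(\widetilde T)^2\le12W^2/I_D^*(\tau).\tag{13}
$$

It remains to cover $\mathcal B$. Put $x_j=\log(\tau/j)\in[0,7D]$ for $j\in J$. The set $\mathcal B$ is the union of the unit balls of the $D$-dimensional spaces
$$\mathcal V_{\boldsymbol\rho}=\operatorname{span}\{(e^{\rho_mx_j})_{j\in J}:m\in[D]\},$$
where $\boldsymbol\rho\in[0,1/2)^D$ has distinct entries. By (F3), the vector of maximal minors of this basis is proportional to $\omega_{\boldsymbol\rho}=(V(y)\Phi(\boldsymbol\rho,y))_y$, where $y$ runs over increasing $D$-tuples of the $x_j$.

Let $0<r\le1$ and $\|\boldsymbol\rho-\boldsymbol\rho'\|_\infty\le r/(28D^2)$. Since $\sum_m|U_{ml}|^2=1$, the exponent in $\Phi$ changes by at most $r/4$. Thus
$$\|\omega_{\boldsymbol\rho}-\omega_{\boldsymbol\rho'}\|\le(e^{r/4}-1)\|\omega_{\boldsymbol\rho}\|\le\tfrac r2\|\omega_{\boldsymbol\rho}\|,$$
and the angle between these vectors has sine at most $r/2$. By the Cauchy–Binet formula, its cosine is the product of the cosines of the principal angles between $\mathcal V_{\boldsymbol\rho}$ and $\mathcal V_{\boldsymbol\rho'}$. So every principal angle has sine at most $r/2$. Each point of one unit ball is therefore within $r/2$ of the other unit ball.

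The exponent vectors have a net of the above mesh with at most $(28D^2/r)^D$ points. Each unit ball has an $(r/2)$-net with at most $(5/r)^D$ points. Hence $N(r)\le(12D/r)^{2D}$.

By (F4), $W\le C\sigma(\sqrt{D\log(2D)}+u)$ with probability at least $1-2e^{-u^2}$. It follows that
$$P(W\ge z)\le2(2D)^De^{-cz^2/\sigma^2}\qquad(z>0).$$
Combine this with (13). ∎

*Proof of Theorem 5.2.* The schedule satisfies $2s\le n_k\le\widetilde T$. If $\widetilde y_i^{(n_k)}\le\widetilde y_1^{(n_k)}$, one of the two estimation errors is at least $\Delta_i/2$ in absolute value. By Proposition 5.1, Lemma A.1 applies with $B=4(4s)^{2s}$ and $\ell=cE_{2s}^*/(\sigma^2H_2)$. ∎

### A.5 LOWER BOUNDS

All three lower bounds use one construction. Let $\delta>0$, and let $g_1,\dots,g_K$ be functions with $g_k(\widetilde T)=1$. A *$\delta$-family with directions $(g_k)$* consists of the following instances.

- $\mathcal I_0$ has curves $f_1,\dots,f_K$ with $f_k(\widetilde T)=f_1(\widetilde T)+k\delta$ for $k\ge2$.
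- $\mathcal I_1$ is $\mathcal I_0$ with $f_1$ replaced by $f_1+4\delta g_1$.
- $\mathcal I_k$, for $2\le k\le K$, is $\mathcal I_0$ with $f_k$ replaced by $f_k-2k\delta g_k$.

Arm 1 is best in $\mathcal I_0$ and in no other member. Fix an algorithm, and let $\pi_k$ be its error probability on $\mathcal I_k$.

**Lemma A.6.** *Let $a=2/\delta^2$, and let $\tau_1,\dots,\tau_K\ge0$ be integers with $\sum_k(\tau_k+1)>T$.*

*(i) We have $\overline H(\mathcal I_0)\le a$, and $\overline H(\mathcal I_k)\le a/k$ for $k\ge1$.*

*(ii) We have*
$$1\le\pi_0+\sum_{k=1}^K\sqrt{\pi_k}\,\exp\left(\frac{4\bar k^2\|g_k\|_{\tau_k}^2}{\sigma^2a}\right).$$

*(iii) If $E\ge\sigma^2a$ and $\bar k\|g_k\|_{\tau_k}^2\le E$ for all $k\in[K]$, then $\pi_k\ge\exp(-18E/(\sigma^2\overline H(\mathcal I_k)))$ for some $0\le k\le K$.*

*Proof.* (i) In $\mathcal I_0$ the gaps are $2\delta,\dots,K\delta$, so $\overline H\le\delta^{-2}$.

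In $\mathcal I_1$ the gaps are $\delta,2\delta,\dots,(K-2)\delta$, together with one further gap $2\delta$. The gap of rank $i$ is at least $i\delta/2$, so $H_2\le2\delta^{-2}$. Also $H\le(\frac14+\sum_{l\ge1}l^{-2})\delta^{-2}\le2\delta^{-2}$.

In $\mathcal I_k$ with $k\ge2$, the gap of rank $i$ is at least $(k+i-2)\delta$. Thus $H_2\le1/(k\delta^2)$ and $H\le\delta^{-2}\sum_{l\ge k}l^{-2}\le2/(k\delta^2)$.

(ii) Let $P_k$ be the law under $\mathcal I_k$. Let $A_k$ be the event that $\widehat i=1$ and arm $k$ is pulled at most $\tau_k$ times. Since $\sum_k(\tau_k+1)>T$, these events cover $\{\widehat i=1\}$. Hence $1-\pi_0\le\sum_kP_0(A_k)$.

The event $A_k$ is determined by the algorithm's random seed, the losses of the other arms, and the first $\tau_k$ losses of arm $k$. On these variables, $P_0$ is a Gaussian shift of $P_k$. Its likelihood ratio has second moment $\exp(4\bar k^2\delta^2\|g_k\|_{\tau_k}^2/\sigma^2)$ under $P_k$. Apply Cauchy–Schwarz and $P_k(A_k)\le\pi_k$.

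(iii) Put $\ell=E/(\sigma^2a)\ge1$. If the claim fails, (i) gives $\pi_0<e^{-18\ell}$ and $\pi_k<e^{-18k\ell}$ for $k\ge1$. Then (ii) implies
$$1\le e^{-18}+e^{-1}+\sum_{k\ge2}e^{-5k}<1,$$
which is a contradiction. ∎

*Proof of Theorem 6.1.* Let $\tau_k$ be the largest $\tau\in\{0,\dots,T\}$ with $\bar kI_{\boldsymbol\rho}(\tau)\le E_{\boldsymbol\rho}$. Then $\sum_k(\tau_k+1)>T$. Otherwise the allocation $(\tau_k+1)_k$ would be feasible, with value greater than $E_{\boldsymbol\rho}$.

Take $\delta=\sqrt{2/a}$, directions $g_k=h_{\tau_k}$, and
$$f_1(j)=\frac1{2d}\sum_mj^{-\rho_m},\qquad f_k(j)=f_1(j)+k\delta(\widetilde T/j)^{\rho_1}\quad(k\ge2).$$
Lemma A.6 with $E=E_{\boldsymbol\rho}$ proves the error bound.

Every coefficient in this family differs from $1/(2d)$ by $\delta$ times a number that depends only on $\boldsymbol\rho,K,T,\widetilde T$. For large $a$, all coefficients therefore lie in $[0,1/d]$, and all the instances are regular.

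Finally, fix $\boldsymbol\rho,K$ and let $\widetilde T=T\to\infty$. Proposition 4.4 (i) gives $\kappa_{\boldsymbol\rho}=O(1)$. Inserting $(T/j)^{\rho_1}$ in (3) gives
$$I_{\boldsymbol\rho}(\tau)\le T^{2\rho_1}\tau^{1-2\rho_1}/(1-2\rho_1).$$
Either $\tau_k=T$ or $\bar kI_{\boldsymbol\rho}(\tau_k+1)>E_{\boldsymbol\rho}=\Omega(T)$. In both cases $\tau_k=\Omega(T)$, and $\|g_k\|_{\tau_k}^2=O(T)$. By the first inequality in (5), the coefficients of $g_k$ are $O(T^{\rho_{\max}})$. So we may take $a_0=O(T^{2\rho_{\max}})$. ∎

*Proof of Theorem 6.2.* Define $\tau_k$ as above, using $I_{2s}^*$ and $E_{2s}^*$. Since $I_{2s}^*(2s-1)=0$, we have $\tau_k\ge2s-1$. By Lemma A.2, a minimizer for $I_{2s}^*(\tau_k)$ has the form
$$\prod_{l=1}^{2s-1}\Big(1-\frac{\log(\widetilde T/j)}{z_{k,l}}\Big),\qquad z_{k,l}>0.$$
Its image under (7) is
$$g_{k,\eta}(j)=\prod_{l=1}^{2s-1}\Big(1+\frac1{\eta z_{k,l}}-\frac{(\widetilde T/j)^\eta}{\eta z_{k,l}}\Big).$$
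Choose $0<\eta_0<1/(4s)$ so that $\bar k\|g_{k,\eta}\|_{\tau_k}^2\le2E_{2s}^*$ for all $k$ and all $\eta\le\eta_0$.

As a polynomial in $(\widetilde T/j)^\eta$, the function $g_{k,\eta}$ has $2s$ coefficients of alternating signs. Separating even and odd powers gives $g_{k,\eta}=g_{k,\eta}^+-g_{k,\eta}^-$, where both parts lie in $\mathcal M_s$ and have positive coefficients. Moreover,
$$g_{k,\eta}^\pm(\widetilde T)=\frac12\Big(\prod_l\Big(1+\frac2{\eta z_{k,l}}\Big)\pm1\Big).$$
These values are continuous in $\eta$ and tend to infinity as $\eta\to0$. For a sufficiently large $M$, we can therefore choose $\eta_k\le\eta_0$ with
$$4g_{1,\eta_1}^-(\widetilde T)=M,\qquad 2k\,g_{k,\eta_k}^+(\widetilde T)=M+k\quad(k\ge2).$$

Let $\delta=\sqrt{2/a}$, $f_1=4\delta g_{1,\eta_1}^-$, and $f_k=2k\delta g_{k,\eta_k}^+$ for $k\ge2$. This defines a $\delta$-family with directions $g_{k,\eta_k}$. Its modified curves are $4\delta g_{1,\eta_1}^+$ and $2k\delta g_{k,\eta_k}^-$, which also lie in $\mathcal M_s$. Apply Lemma A.6 with $E=2E_{2s}^*$.

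All the curves are positive, non-increasing and proportional to $\delta$. So the instances are regular for large $a$. ∎

*Proof of Corollary 6.3.* Put $B=(16d^2\log K)^{1/3}$. In Theorem 4.5 (iv), we have $t=\log K$ and $b=\log T=(\chi+o(1))B$. Hence
$$(4d+b)\sqrt{t/b}=(\chi^{-1/2}+o(1))B,\qquad \log E_d^*=(\chi-\chi^{-1/2}+o(1))B.$$

(i) For $\chi>1$ we have $E_{\boldsymbol\rho}\ge E_d^*\to\infty$. Apply Theorem 4.3.

(ii) Let $\chi<1$ and $\tau=\lfloor T/K\rfloor$. Take $p$ from (9), and put
$$g(j)=\frac{p(\log(\tau/j))}{p(-t_\tau)},\qquad \zeta=\frac{\sqrt\tau}{p(-t_\tau)}.$$
By (11), $\zeta\le e^{-\Omega(B)}$. By (10), $\|g\|_\tau^2\le(1+7d)\zeta^2\to0$.

For real $j\in[1,\tau]$ we have $|g(j)|\le\zeta$. By (F2), the derivative of $g$ with respect to $\log j$ has modulus at most $2d^2\zeta/\log\tau=o(1/\log T)$ there. On $[\tau,T]$, the function $g$ is positive and increases to $1$, because all zeros of $p$ are positive.

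Consequently, for large $d$ and all $\beta,\beta'\in[0,1/8]$, the function
$$F_{\beta,\beta'}(j)=\frac12+\beta-\frac{\log j}{8\log T}-\beta'g(j)$$
belongs to $\mathcal P_d$, is strictly decreasing on $[1,T]$, and takes values in $(0,1)$.

Let $\delta=1/(32K)$, $f_1=F_{0,4\delta}$, and $f_k=F_{k\delta,4\delta}$ for $k\ge2$. Use the direction $g$ for every arm. Every curve in the resulting $\delta$-family has the form $F_{\beta,\beta'}$ with $\beta,\beta'\in[0,1/8]$.

Apply the map (7) with $\eta$ sufficiently small, depending on $d$. We obtain a $\delta$-family of regular instances in a single space $\mathcal F_{\boldsymbol\rho}$, with $\|g^\eta\|_\tau\to0$. Now use Lemma A.6 with all $\tau_k=\tau$. Part (i) gives $H_2\le2/\delta^2=2^{11}K^2\le a$ for every member. Part (ii) gives
$$1\le(K+1+o(1))\max_{0\le k\le K}\sqrt{\pi_k},$$
uniformly over algorithms. Thus $\max_k\pi_k\ge(K+2)^{-2}$ for large $d$. ∎
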